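\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\DeclareMathOperator{\Fl}{Fl}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\im}{Im}

\title{Forward Stability of the Schur Decomposition\\ on Linearly Many Classes of Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $s(n)$ be the least number of classes into which the complex $n\times n$ matrices can be divided so that each matrix has at least one Schur decomposition that is forward stable under perturbations within its class. We prove that $s(n)=\kappa n+o(n)$ for a constant $9/8\le\kappa<\infty$, whose value we do not determine. For comparison, one stable eigenvector requires exactly $n$ classes, and stability of all Schur decompositions requires asymptotically $(2n)^{3/2}/3$ classes.
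\end{abstract}

\noindent\textit{Keywords:} perturbation theory, Schur decomposition, Gohberg--Kaashoek numbers, invariant flags, discrete advice.

\section{Introduction}

The Schur decomposition $A=UTU^*$, with $U$ unitary and $T$ upper triangular, does not depend continuously on $A$. Stability is restored if the perturbation preserves enough of the Jordan structure. We ask how much information has to be preserved.

Let us first recall what is known.

\subsection{Forward Stability and Gohberg--Kaashoek Numbers}

A Schur decomposition $A_0=U_0T_0U_0^*$ is \emph{forward stable in a set} $\mathcal X\subset\C^{n\times n}$ if
\[
\min_{A=UTU^*}\big(\|U-U_0\|+\|T-T_0\|\big)\to0\qquad\text{as } A\to A_0,\ A\in\mathcal X,
\]
where the minimum is over the Schur decompositions of $A$. Stability of an eigenvector is defined in the same way.

For $z\in\sigma(A)$, let $m(A,z)$ be the list of the sizes of the Jordan blocks at $z$, in non-increasing order and padded with zeros. For nilpotent $A$ we call $m(A,0)$ its \emph{type}. The entries of the partition $m(A)=\sum_z m(A,z)$ are the \emph{Gohberg--Kaashoek (GK) numbers} \cite{GK}. For a partition $\lambda$ put $S_j(\lambda)=\lambda_1+\dots+\lambda_j$ and $|\lambda|=\sum_j\lambda_j$. We write $\mu\succeq\lambda$ if $|\mu|=|\lambda|$ and $S_j(\mu)\ge S_j(\lambda)$ for all $j$.

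\begin{proposition}[\cite{DBT,MP}]\label{semi}
\textup{(i)} Let $A$ be sufficiently close to $A_0$, and let $z_1,\dots,z_t$ be its distinct eigenvalues near $z_0\in\sigma(A_0)$. Then
\[
m(A,z_1)+\dots+m(A,z_t)\succeq m(A_0,z_0).
\]
In particular, $m(A)\succeq m(A_0)$.

\textup{(ii)} If $\mu\succeq\lambda$, then every nilpotent matrix of type $\lambda$ is a limit of nilpotent matrices of type $\mu$.
\end{proposition}

The invariant subspaces that are stable under all perturbations were described in \cite{BGK,CD}. The influence of the Jordan structure on the distance between lattices of invariant subspaces was studied in \cite{GR,O}. Minenkova, Nitch-Griffin and Olshevsky turned to the Schur decomposition. In qualitative form, their results on forward stability are as follows.

\begin{proposition}[{\cite[Theorem 1.6]{MNO1}, \cite[Theorem 1.4]{MNO2}}]\label{known}
\textup{(i)} No Schur decomposition of a derogatory matrix $A_0$ is forward stable in $\{A: m(A)\ne m(A_0)\}$.

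\textup{(ii)} Every Schur decomposition of any $A_0$ is forward stable in $\{A: m(A)=m(A_0)\}$.
\end{proposition}

This suggests that the GK numbers have to be preserved. However, a well chosen decomposition may survive a change in them.

\begin{example}\label{ex}
Let $N=uw$ be a nonzero nilpotent matrix on $\mathrm{span}\{f_1,f_2\}$, where $u$ is a column, $w$ is a row and $wu=0$. No Schur decomposition of the $2\times2$ zero matrix survives all the perturbations $\varepsilon N$, since $u$ spans the only eigenline and its direction is arbitrary.

Now adjoin a Jordan block, $Ae_2=e_1$, $Ae_1=0$, and keep $A=\varepsilon N$ on $\mathrm{span}\{f_1,f_2\}$. The GK numbers are $(2,1,1)$ for $\varepsilon=0$ and $(2,2)$ for $\varepsilon>0$. Nevertheless, $A$ is upper triangular in the basis
\[
e_1+\sqrt\varepsilon\,u,\qquad f_1+\sqrt\varepsilon\,(wf_1)e_2,\qquad f_2+\sqrt\varepsilon\,(wf_2)e_2,\qquad e_2,
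\]
which tends to $e_1,f_1,f_2,e_2$ for every $N$.
\end{example}

\subsection{The Number of Classes}

Let $s(n)$ be the least number of classes in a partition of $\C^{n\times n}$ such that every matrix has \emph{some} Schur decomposition that is forward stable in its class. The classes may be arbitrary sets. Define $s_{\rm vec}(n)$ in the same way, asking only for some stable eigenvector. Define $s_{\rm all}(n)$ by asking that \emph{all} Schur decompositions be stable.

Questions of this kind were studied by Ziegler \cite{Z}, who regards the index of the class as discrete advice given to an algorithm. For real symmetric matrices he showed that computing an eigenbasis takes exactly $n$ classes, and computing one eigenvector takes exactly $\lfloor\log_2n\rfloor+1$. For general matrices, Proposition~\ref{known}(ii) gives one class for each partition of $n$, and merging incomparable partitions reduces this to order $n^{3/2}$. Our main result is that the true growth is linear.

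\begin{theorem}[Linearly Many Classes]\label{main}
There is a constant $\kappa$, with $9/8\le\kappa<\infty$, such that
\[
n\le s(n)\le\kappa n\quad\text{for all }n,\qquad\text{and}\qquad \lim_{n\to\infty}s(n)/n=\kappa .
\]
A partition into $s(n)$ classes can be chosen semialgebraic and invariant under similarity, with the following property. For every $A_0$ there are a Schur decomposition $A_0=U_0T_0U_0^*$ and constants $K,\alpha,\varepsilon>0$, depending on $A_0$, such that every $A$ in the class of $A_0$ with $\|A-A_0\|<\varepsilon$ has a Schur decomposition $UTU^*$ with
\begin{equation}\label{holder}
\|U-U_0\|+\|T-T_0\|\le K\|A-A_0\|^{\alpha}.
\end{equation}
\end{theorem}

The proof gives $\kappa\le408001$; we have not tried to make this bound small. The upper bound rests on a local result. To preserve the GK numbers of a nilpotent matrix is to preserve the ranks of all its powers, but only a few of these ranks turn out to matter.

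\begin{theorem}[Logarithmically Many Ranks]\label{few}
Let $A_0$ be nilpotent with $r$ Jordan blocks. There are a set $\mathcal C$ of $O(\log(r+1))$ integers and a Schur decomposition of $A_0$ that is forward stable in
\[
\{A\text{ nilpotent}:\ \rank A^c=\rank A_0^c\text{ for all }c\in\mathcal C\}.
\]
The implied constant is absolute.
\end{theorem}

The version that we use, Proposition~\ref{gridprop}, also lets these ranks increase by limited amounts. The other two numbers can be found exactly.

\begin{theorem}[One Eigenvector and All Decompositions]\label{compare}
We have $s_{\rm vec}(n)=n$. If $n=k(k+1)/2+r$ with $0\le r\le k$, then
\[
s_{\rm all}(n)=1+\frac{k^3-k}{3}+rk\sim\frac{(2n)^{3/2}}{3}.
\]
\end{theorem}

The second formula follows quickly from known results and is included for comparison. Together, the theorems show that a whole Schur decomposition needs only a constant factor more classes than its first column does.

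\subsection{Organization of the Paper}

Section 2 restates stability in terms of flags. Section 3 develops Example~\ref{ex} into a method for absorbing perturbations of low rank, and Section 4 uses it to prove Theorem~\ref{few}. Section 5 constructs $O(n)$ classes. Section 6 gives the lower bounds and completes the proof of Theorem~\ref{main}. Theorem~\ref{compare} is proved in Section 7.

\section{Auxiliary Results}

A \emph{flag} in a space $V$ is a chain $F=(F_i)$ of subspaces with $\dim F_i=i$ for $0\le i\le\dim V$. The distance between two flags is the largest gap between corresponding members. Let $\Fl(A)$ be the compact set of $A$-invariant flags. Every chain of invariant subspaces can be refined to an element of $\Fl(A)$.

The leading columns of $U_0$ span a flag $F\in\Fl(A_0)$. The decomposition $U_0T_0U_0^*$ is forward stable in $\mathcal X$ if and only if
\[
\dist(F,\Fl(A))\to0\qquad\text{as }A\to A_0,\ A\in\mathcal X.
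\]
Indeed, given a nearby flag, project the $i$th column of $U_0$ onto its $i$th member and apply the Gram--Schmidt process. In this case we call $F$ \emph{stable in} $\mathcal X$.

We test stability on sequences. To avoid repeated passage to subsequences, in Sections 2--5 we take limits along a fixed free ultrafilter on $\mathbb N$. Statements about a sequence are meant to hold on a set of indices in the ultrafilter. Thus bounded sequences of vectors and all sequences of subspaces have limits, and ranks are constant. We omit the index: a \emph{perturbation} $A$ of $A_0$ is a sequence of operators with limit $A_0$. Put
\[
\Lambda(A)=\{F:\ \lim\dist(F,\Fl(A))=0\}.
\]
This is a closed subset of $\Fl(A_0)$, and it equals $\Fl(A_0)$ if $A$ is constant. A flag is stable in $\mathcal X$ if and only if it lies in $\Lambda(A)$ for every perturbation $A$ with values in $\mathcal X$.

We use the following elementary facts.
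\begin{itemize}
\item[(F1)] A similarity tending to $I$ does not change $\Lambda(A)$. We call it a \emph{small similarity}.
\item[(F2)] A chain of $A$-invariant subspaces can be made equal to its limit by a small similarity. For each operator $B$ induced on a successive quotient, choose a flag in $\Lambda(B)$. These flags combine into a flag in $\Lambda(A)$.
\item[(F3)] Let $M$ be a sequence of subspaces. Every vector in $\lim M$ is a limit of vectors in $M$. If $x$ is bounded and $\lim x\notin\lim M$, then there are bounded functionals $w$ with $w|_M=0$ and $wx=1$.
\end{itemize}

For a nilpotent perturbation $A$ of $A_0$ define the \emph{defects}
\[
\delta_c(A)=\rank A^c-\rank A_0^c\ge0 .
\]
The subspace $\lim\ker A^c$ has codimension $\delta_c(A)$ in $\ker A_0^c$. We write $J_\ell^{(h)}$ for the direct sum of $h$ nilpotent Jordan blocks of size $\ell$.

\begin{lemma}\label{split}
Let $A$ be a perturbation of $A_0=J_\ell^{(h)}\oplus B_0$ with $A^\ell=0$. After a small similarity, $A=J_\ell^{(h)}\oplus B$, where $B$ is a perturbation of $B_0$ with the same defects as $A$.
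\end{lemma}

\begin{proof}
Let $x_1,\dots,x_h$ generate the Jordan chains of the first summand. Let $\varphi_j$ be the coordinate functional of $A_0^{\ell-1}x_j$, extended by zero to the second summand. The subspaces
\[
\mathrm{span}\{A^ix_j:\ 0\le i<\ell,\ j\le h\}\qquad\text{and}\qquad\bigcap_{0\le i<\ell,\ j\le h}\ker(\varphi_jA^i)
\]
are invariant because $A^\ell=0$. The vectors $A^ix_j$ tend to the Jordan basis of the first summand, and the functionals $\varphi_jA^i$ tend to its coordinate functionals. Hence these subspaces tend to the two summands. For the similarity, send $A_0^ix_j$ to $A^ix_j$, and project the second summand orthogonally onto the second subspace.
\end{proof}

\begin{lemma}\label{lowrank}
Let $A_0$ be nilpotent on $V$ with at most $h$ Jordan blocks, and let $A$ be a perturbation of it. After a small similarity, $A_0-A=YW$, where $Y:\C^h\to V$ and $W:V\to\C^h$ tend to zero.
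\end{lemma}

\begin{proof}
Let $\{A_0^ix_j\}$ be a Jordan basis, and define $S\to I$ by $SA_0^ix_j=A^ix_j$ on this basis. Then $A_0-S^{-1}AS$ vanishes on all basis vectors except possibly the eigenvectors. So it has rank at most $h$ and tends to zero. Factor its singular value decomposition, putting the square roots of the singular values into each factor.
\end{proof}

\section{Long Jordan Blocks and Perturbations of Low Rank}

In this section unperturbed Jordan blocks are used to change the perturbation of the remaining summand. The idea is similar in spirit to the use of an extra coordinate to factor a rank-one modification of the identity into elementary matrices \cite{Su}.

We realize $J=J_\ell^{(h)}$ on $R=(\C^h)^\ell$ as
\[
J(y_1,\dots,y_\ell)=(y_2,\dots,y_\ell,0).
\]
Then $J=\Pi^h$, where $\Pi$ is the nilpotent Jordan block of size $h\ell$. For flags $E$ in $R$ and $G$ in $V$, and for $0\le d\le h\ell$, let $E*_dG$ be the flag
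\[
E_1\subset\dots\subset E_d\subset E_d\oplus G_1\subset\dots\subset E_d\oplus V\subset E_{d+1}\oplus V\subset\dots\subset R\oplus V.
\]
When $E_i=\ker\Pi^i$ for all $i$, we denote this flag by $[G]_d$. The first lemma, a form of Borel's fixed point argument, shows that we never have to keep track of $E$.

\begin{lemma}\label{normalize}
If $E*_dG\in\Lambda(J\oplus A)$ for some flag $E$, then $[G]_d\in\Lambda(J\oplus A)$.
\end{lemma}

\begin{proof}
The matrix $e^{t\Pi}\oplus I$ commutes with $J\oplus A$, so $(e^{t\Pi}E)*_dG\in\Lambda(J\oplus A)$ for all $t$. The Pl\"ucker coordinates of $e^{t\Pi}E_i$ are polynomials in $t$, so this subspace has a limit as $t\to+\infty$. The limit is fixed by every $e^{t\Pi}$ and hence is $\Pi$-invariant. It must therefore be $\ker\Pi^i$. Since $\Lambda(J\oplus A)$ is closed, the claim follows.
\end{proof}

\begin{lemma}\label{absorb}
Let $A$ and $\tilde A$ be perturbations of the same operator on $V$, with $\tilde A-A=YW$, where $Y:\C^h\to V$ and $W:V\to\C^h$ tend to zero. Suppose that
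\begin{equation}\label{fit}
A^sY=0\quad\text{and}\quad W\tilde A^{\ell-s}=0\qquad\text{for some }0<s<\ell.
\end{equation}
Then $[G]_{sh}\in\Lambda(J_\ell^{(h)}\oplus A)$ for every $G\in\Lambda(\tilde A)$.
\end{lemma}

\begin{proof}
Define $\phi:\ker J^s\to V$ and $\psi:V\to R$ by
\[
\phi y=\sum_{i=1}^sA^{s-i}Yy_i,\qquad
\psi x=(\underbrace{0,\dots,0}_{s},Wx,W\tilde Ax,\dots,W\tilde A^{\ell-s-1}x).
\]
Both maps tend to zero. Since $A^sY=0$, we have $A\phi=\phi J$. Thus
\[
M=\{(y,-\phi y):y\in\ker J^s\}
\]
is invariant under $J\oplus A$. Since $W\tilde A^{\ell-s}=0$, the vector $y=J\psi x-\psi\tilde Ax$ has $Wx$ in position $s$ and zeros elsewhere. Hence $\phi y=YWx$ and
\[
(J\oplus A)(\psi x,x)-(\psi\tilde Ax,\tilde Ax)=(y,-YWx)\in M.
\]

Take flags $\tilde G\in\Fl(\tilde A)$ with limit $G$. By the last formula, the subspaces $M+\{(\psi x,x):x\in\tilde G_i\}$ are invariant under $J\oplus A$. They tend to $\ker J^s\oplus G_i$. Refine this chain to an invariant flag in any way. In the limit, the new members either lie in $\ker J^s\oplus0$ or contain $\ker J^s\oplus V$. So the limit has the form $E*_{sh}G$, and Lemma~\ref{normalize} applies.
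\end{proof}

\begin{example}
Let $A_0=J_{4p}^{(2)}\oplus J_p^{(2)}$. Lemmas~\ref{split}, \ref{lowrank} and \ref{absorb}, with $s=2p$, give a flag that is stable in $\{A:A^{4p}=0\}$. In this set the two short blocks may merge, so the third GK number may grow by $p=n/10$.
\end{example}

We say that $\tilde A$ is obtained from $A$ by an \emph{$\ell$-step} if the hypotheses of Lemma~\ref{absorb} hold with $h=1$. The number $s$ in \eqref{fit} will depend on the perturbation. Doubling the number of blocks removes this dependence from the resulting flag.

\begin{lemma}\label{steps}
If $\tilde A$ is obtained from $A$ by at most $t$ successive $\ell$-steps, then $[G]_{t\ell}\in\Lambda(J_\ell^{(2t)}\oplus A)$ for every $G\in\Lambda(\tilde A)$.
\end{lemma}

\begin{proof}
Suppose that there are $k\le t$ steps, with parameters $s_1,\dots,s_k$. Apply Lemma~\ref{absorb} to them in reverse order. Each time, adjoin one block, and extend $Y$ and $W$ by zero to the blocks already adjoined. This gives a flag $E*_dG\in\Lambda(J_\ell^{(k)}\oplus A)$ with $d=s_1+\dots+s_k\le t\ell$.

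The remaining $2t-k$ blocks form a constant summand of dimension at least $t\ell$. Choose a basis that triangularizes it. Put the first $t\ell-d$ basis vectors before $E*_dG$ and the others after it. We get a flag $E'*_{t\ell}G\in\Lambda(J_\ell^{(2t)}\oplus A)$, and Lemma~\ref{normalize} applies.
\end{proof}

Next we show that any one defect can be lowered in two steps, however large the other defects are.

\begin{lemma}\label{reduce}
Suppose that $A^\ell=0$ and $\delta_c(A)>0$. Then at most two $\ell$-steps lead to a perturbation $\tilde A$ with $\tilde A^\ell=0$, $\delta_c(\tilde A)<\delta_c(A)$, and $\delta_i(\tilde A)\le\delta_i(A)$ for all $i$.
\end{lemma}

\begin{proof}
Note that $0<c<\ell$. We say that an operator $B$ \emph{lowers} a chain $0=V_0\subset\dots\subset V_\ell=V$ if $BV_i\subset V_{i-1}$ for all $i$. Suppose that this holds, that $0<s<\ell$, that $u\in V_s$ tends to zero, and that $w$ is a bounded functional vanishing on $V_s$. Then $B+uw$ lowers the same chain, so $B^su=0$ and $w(B+uw)^{\ell-s}=0$. Moving the factor $\|u\|^{1/2}$ from $u$ to $w$ shows that $B+uw$ is obtained from $B$ by an $\ell$-step. Both of our steps have this form.

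\emph{First step.} Put $K=\ker A^c$ and
\[
V_i=\ker A^i\quad(0\le i\le c),\qquad V_i=K+\im A^{\ell-i}\quad(c\le i\le\ell).
\]
The two definitions of $V_c$ agree, and $A$ lowers this chain. If $B$ is any operator that lowers it, then $\rank B^i\le\rank A^i$ for all $i$. For $i\le c$ this holds because $\ker B^i\supset V_i$. For $0\le i\le\ell-c$ we have
\[
\rank B^{c+i}\le\dim B^cV_{\ell-i}\le\dim(V_{\ell-i}/K)=\rank A^{c+i}.
\]

The subspace $\lim K$ is a proper $A_0$-invariant subspace of $\ker A_0^c$. So there is $v\in\ker A_0^c$ with $v\notin\lim K$ and $A_0v\in\lim K$. Let $j>c$ be the least index with $v\in\lim V_j$. By (F3), choose $x\in V_j$ tending to $v$, $y\in K$ tending to $A_0v$, and bounded $w$ with $w|_{V_{j-1}}=0$ and $wx=1$. The vector $u=y-Ax$ lies in $V_{j-1}$ and tends to zero. Thus $B=A+uw$ is obtained by an $\ell$-step, no defect has increased, and $Bx=y\in K$. If $\ker B^c\ne K$, we are done.

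\emph{Second step.} Suppose that $\ker B^c=K$. Put $L_i=\ker B^i$, and put $x_i=B^{c+1-i}x\in L_i$ for $1\le i\le c+1$. We have $\lim x_{c+1}=v\notin\lim L_c$, whereas $\lim x_1=A_0^cv=0$. Hence there is $1\le s\le c$ with
\[
\lim x_{s+1}\notin\lim L_s,\qquad \lim x_s\in\lim L_{s-1}.
\]
Choose $y'\in L_{s-1}$ with $u'=y'-x_s\to0$, and bounded $w'$ with $w'|_{L_s}=0$ and $w'x_{s+1}=1$. Then $\tilde A=B+u'w'$ is obtained from $B$ by an $\ell$-step. It lowers the chain $(L_i)$, so no defect increases.

For $s+2\le i\le c+1$ we have $u'\in L_{i-2}$, so $\tilde A$ maps $x_i+L_{i-1}$ into $x_{i-1}+L_{i-2}$. Also $\tilde Ax_{s+1}=y'$, so $\tilde A$ maps $x_{s+1}+L_s$ into $L_{s-1}$. It follows that $\tilde A^{c+1-s}x\in L_{s-1}$, and hence $\tilde A^cx=0$. Thus $\ker\tilde A^c$ contains both $K$ and $x\notin K$.
\end{proof}

\section{Forward Stability under Few Rank Conditions}

We now work from the longest Jordan blocks to the shortest. At each stage the longer blocks absorb the perturbation of the next ones.

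A \emph{grid} for a nilpotent $A_0$ consists of integers $\ell_0\ge\dots\ge\ell_{L-1}>\ell_L=0$ with $A_0^{\ell_0}=0$ and, for each $0\le i<L$, integers $t_i\ge0$ and
\[
\ell_{i+1}=c_{i0}\le c_{i1}\le c_{i2}\le c_{i3}\le c_{i4}=\ell_i,
\]
subject to two conditions. Let $a_i$ be the number of Jordan blocks of $A_0$ of size at least $\ell_i$. Let $h_i$ be the number of blocks of size strictly between $\ell_{i+1}$ and $\ell_i$. We require, for every $i<L$:
\begin{itemize}
\item[(G1)] each difference $g=c_{iq}-c_{i,q-1}$ satisfies $g\le1$ or $2g\le\ell_i-\ell_{i+1}$;
\item[(G2)] $4(t_0+\dots+t_i)+4h_i\le a_i$.
\end{itemize}

\begin{proposition}\label{gridprop}
Given a grid for $A_0$, there is one flag that belongs to $\Lambda(A)$ for every perturbation $A$ of $A_0$ satisfying
\begin{equation}\label{tol}
A^{\ell_0}=0,\qquad\sum_{q=0}^4\delta_{c_{iq}}(A)\le t_i\quad(0\le i<L).
\end{equation}
\end{proposition}

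\begin{proof}
We use induction on $L$. If $L=0$, the space is zero. Let $L>0$. All Jordan bases and decompositions of the limit operators below are fixed in advance, independently of $A$.

By (G2) we can write $A_0=J_{\ell_0}^{(4t_0)}\oplus B_0$. By Lemma~\ref{split}, $A$ splits in the same way. Apply Lemma~\ref{reduce} repeatedly to its second summand. After at most $2t_0$ $\ell_0$-steps, we reach a perturbation $B$ of $B_0$ that satisfies \eqref{tol} and has
\[
\delta_{c_{0q}}(B)=0\qquad(0\le q\le4).
\]
It suffices to find one flag $G$ that lies in $\Lambda(B)$ for all such $B$. Indeed, Lemma~\ref{steps} then gives $[G]_{2t_0\ell_0}\in\Lambda(A)$.

Since $\delta_{\ell_1}(B)=0$, the subspace $K=\ker B^{\ell_1}$ tends to $\ker B_0^{\ell_1}$. By (F2) we may treat $K$ and the quotient by $K$ separately.

\emph{The restriction to $K$.} Its defects for $c\le\ell_1$ are those of $B$. For its limit and for $1\le i<L$, the number $a_i$ is replaced by $a_i-4t_0$, and $h_i$ is unchanged. So the data with $i\ge1$ form a grid, and the induction hypothesis applies.

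\emph{The quotient.} Put $\ell=\ell_0-\ell_1$. If $\ell=0$, the quotient is zero. Otherwise, the induced perturbation $Q$ satisfies $Q^\ell=0$ and $\delta_c(Q)=\delta_{c+\ell_1}(B)$. Its limit has $a_0-4t_0\ge4h_0$ blocks of size $\ell$ and $h_0$ shorter blocks. By Lemma~\ref{split},
\[
Q=J_\ell^{(a_0-4t_0)}\oplus X,
\]
where $X_0=\lim X$ has $h_0$ blocks. The subspaces $N_q=\ker X^{c_{0q}-\ell_1}$ tend to the corresponding kernels for $X_0$. For $1\le q\le4$, let $X_q$ be the perturbation induced on $N_q/N_{q-1}$. Then $Q$ has a chain of invariant subspaces, with fixed limits, whose successive quotients are the four operators $J_\ell^{(h_0)}\oplus X_q$ and a constant operator.

It remains to find a fixed flag in $\Lambda(J_\ell^{(h_0)}\oplus X_q)$. Put $g=c_{0q}-c_{0,q-1}$, so that $X_q^g=0$. If $g\le1$ or $h_0=0$, then $X_q$ is constant. Otherwise $2g\le\ell$ by (G1). The limit of $X_q$ has at most $h_0$ blocks, so by Lemma~\ref{lowrank} we may assume that $\lim X_q-X_q=YW$, with $h=h_0$. Condition \eqref{fit} holds with $s=g$ for $X_q$ and the constant perturbation $\lim X_q$. Fix any $G'\in\Fl(\lim X_q)$. By Lemma~\ref{absorb}, the flag $[G']_{gh_0}$ has the required property.
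\end{proof}

We now choose a grid for each type. Its points are obtained by rounding \emph{linear} functions of the block sizes. This will be essential in Section~5. For $i\ge0$ put
\[
b_i=2^{\lfloor i/17\rfloor},\qquad j_i=b_0+\dots+b_{i-1},\qquad t_i=\lfloor b_i/16\rfloor ,
\]
with $j_0=0$. Summing geometric progressions gives
\begin{equation}\label{sizes}
j_i\ge17(b_i-1),\qquad j_{i+2}\le36\,b_i,\qquad\sum_{i\ge0}1/b_i=34.
\end{equation}
For a partition $\lambda$ and $0\le q\le4$ define
\[
x_i(\lambda)=\frac{S_{j_{i+1}}(\lambda)-S_{j_i}(\lambda)}{b_i},\qquad
y_{iq}(\lambda)=\frac{q\,x_i(\lambda)+(4-q)\,x_{i+1}(\lambda)}{4},
\]
\[
\ell_i=\lfloor x_i(\lambda)+1/2\rfloor,\qquad c_{iq}=\lfloor y_{iq}(\lambda)+1/2\rfloor .
\]
Let $L$ be the first index with $\ell_L=0$. Since $x_i$ is the average of the integers $\lambda_{j_i+1},\dots,\lambda_{j_{i+1}}$, we have
\begin{equation}\label{between}
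\lambda_{j_{i+1}}\le\ell_i\le\lambda_{j_i+1},\qquad \ell_0=\lambda_1 .
\end{equation}

\begin{lemma}\label{gridlemma}
These data form a grid for every nilpotent matrix of type $\lambda$.
\end{lemma}

\begin{proof}
Rounding changes a difference by less than $1$. So for $g=c_{iq}-c_{i,q-1}$,
\[
4(g-1)<x_i-x_{i+1}<\ell_i-\ell_{i+1}+1 .
\]
If $g\ge2$, this gives $2g\le4(g-1)\le\ell_i-\ell_{i+1}$, which is (G1).

By \eqref{between}, $a_i\ge j_i+1$ and $h_i\le b_i+b_{i+1}-2\le2(b_{i+1}-1)$. By \eqref{sizes},
\[
j_i+1=j_{i+1}-(b_i-1)\ge16(b_{i+1}-1).
\]
Hence $4h_i\le(j_i+1)/2$. Also $b_i\le j_i+1$, so
\[
4(t_0+\dots+t_i)\le(j_i+b_i)/4\le(j_i+1)/2 .
\]
Adding these two inequalities gives (G2).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{few}]
Take $\mathcal C=\{c_{iq}:i<L,\ 0\le q\le4\}$. We have $\ell_i=0$ once $j_i\ge r$, so $L=O(\log(r+1))$ by \eqref{sizes}. Since $\ell_0\in\mathcal C$, every perturbation that preserves these ranks satisfies \eqref{tol}. Now apply Proposition~\ref{gridprop}.
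\end{proof}

\section{A Partition into Linearly Many Classes}

We want one quantity, of size $O(n)$, that never decreases under small perturbations. It should increase by at least $1$ whenever an eigenvalue splits or \eqref{tol} fails. Write $y_+=\max(y,0)$ and put
\begin{equation}\label{rdef}
r_i(\lambda,y)=\sum_{j\le37b_i}(\lambda_j-y)_+=\max_{0\le j\le37b_i}\big(S_j(\lambda)-jy\big).
\end{equation}
For an integer $y\ge0$, the same sum over all $j$ is the rank of the $y$th power of a nilpotent matrix of type $\lambda$. Define
\begin{equation}\label{psi}
\Psi(\lambda)=\sum_{i\ge0}\frac{32}{b_i}\sum_{q=0}^4\Big[r_i\big(\lambda,y_{iq}(\lambda)\big)+37\big(S_{j_{i+1}}(\lambda)+S_{j_{i+2}}(\lambda)\big)\Big].
\end{equation}

\begin{lemma}\label{potential}
The function $\Psi$ has the following properties.
\begin{itemize}
\item[\textup{(i)}] $0\le\Psi(\lambda)\le408000\,|\lambda|$.
\item[\textup{(ii)}] $\Psi(\lambda+\mu)\le\Psi(\lambda)+\Psi(\mu)$.
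\item[\textup{(iii)}] If $\mu\succeq\lambda$, then $\Psi(\mu)\ge\Psi(\lambda)$.
\item[\textup{(iv)}] Let $A_0$ be nilpotent of type $\lambda$, and let $A$ be a nilpotent perturbation of type $\mu$ with $\Psi(\mu)<\Psi(\lambda)+1$. Then \eqref{tol} holds for the grid of Lemma~\ref{gridlemma}.
\end{itemize}
\end{lemma}

\begin{proof}
Each bracket in \eqref{psi} lies between $0$ and $75|\lambda|$, and $32\cdot34\cdot5\cdot75=408000$. This proves (i). Each bracket is a sum of a linear function of $\lambda$ and positive parts of linear functions. This proves (ii).

Let $\mu\succeq\lambda$. Put
\[
\Delta_j=S_j(\mu)-S_j(\lambda),\qquad D_i(y)=r_i(\mu,y)-r_i(\lambda,y).
\]
Both are nonnegative, the second by \eqref{rdef}. From the definition of $y_{iq}$,
\[
y_{iq}(\mu)-y_{iq}(\lambda)\le(\Delta_{j_{i+1}}+\Delta_{j_{i+2}})/b_i .
\]
The function $r_i(\mu,\cdot)$ is non-increasing and has Lipschitz constant $37b_i$. Therefore
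\[
r_i(\mu,y_{iq}(\mu))+37(\Delta_{j_{i+1}}+\Delta_{j_{i+2}})\ge r_i(\mu,y_{iq}(\lambda)).
\]
Summing, we obtain
\begin{equation}\label{gain}
\Psi(\mu)-\Psi(\lambda)\ge\sum_{i\ge0}\frac{32}{b_i}\sum_{q=0}^4D_i(y_{iq}(\lambda))\ge0,
\end{equation}
which proves (iii).

In (iv) we have $\mu\succeq\lambda$ by Proposition~\ref{semi}. The function $D_i$ is nonnegative and affine between consecutive integers. Since $c_{iq}$ is a nearest integer to $y_{iq}(\lambda)$, it follows that $D_i(c_{iq})\le2D_i(y_{iq}(\lambda))$. By \eqref{gain}, the integer $\sum_qD_i(c_{iq})$ is less than $b_i/16$, and so it is at most $t_i$.

We claim that $D_i(c)=\delta_c(A)$ for $c=c_{iq}$. By \eqref{between} and \eqref{sizes}, $c\ge\ell_{i+1}\ge\lambda_{36b_i}$. The terms with $j\le36b_i$ contribute a nonnegative amount to $D_i(c)$, by the formula \eqref{rdef} with $36$ in place of $37$. If $\mu_{37b_i}>c$, each of the other $b_i$ terms contributes at least $1$. This contradicts $D_i(c)<b_i/16$. Hence $\mu_{37b_i}\le c$, so neither sum omits a nonzero term, and the claim follows. Finally, $t_0=0$ gives $\delta_{\ell_0}(A)=0$, that is, $A^{\ell_0}=0$.
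\end{proof}

\begin{proposition}\label{upper}
For all $n$ we have $s(n)\le408001\,n$.
\end{proposition}

\begin{proof}
Divide the matrices into classes according to the integer part of
\[
\Theta(A)=\sum_{z\in\sigma(A)}\big(1+\Psi(m(A,z))\big)\in[1,\,408001\,n].
\]
Let $A$ be a perturbation of $A_0$ within its class, so that $\Theta(A)-\Theta(A_0)<1$. Let $z_1,\dots,z_t$ be the distinct eigenvalues of $A$ near $z_0\in\sigma(A_0)$. Their contribution to $\Theta(A)-\Theta(A_0)$ is
\[
t-1+\sum_{k=1}^t\Psi(m(A,z_k))-\Psi(m(A_0,z_0))\ge t-1,
\]
by Lemma~\ref{potential}(ii), (iii) and Proposition~\ref{semi}. All these contributions are nonnegative, so each is less than $1$. Thus $t=1$ and $\Psi(m(A,z_1))<\Psi(m(A_0,z_0))+1$.

The Riesz projections of $A$ tend to those of $A_0$. On each root subspace, $A-z_1I$ is therefore a nilpotent perturbation of $A_0-z_0I$, after a small similarity. Lemma~\ref{potential}(iv) and Proposition~\ref{gridprop} give a limit flag there that depends only on $A_0$. By (F2), these flags combine into a flag that is stable in the class of $A_0$.
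\end{proof}

\section{Forced Instability and the Growth of $s(n)$}

In this section limits are ordinary limits. We say that $A$ is \emph{forced by} a set $\mathcal D$ if no flag in $\Fl(A)$ is stable in $\mathcal D\cup\{A\}$. Put $\mathcal D_0=\C^{n\times n}$, and let $\mathcal D_{p+1}$ be the closure of the set of matrices forced by $\mathcal D_p$. These closed sets decrease. They are invariant under similarities, under multiplication by nonzero scalars, and under addition of scalar matrices. In particular, a nonempty $\mathcal D_p$ contains all scalar matrices.

The sets $\mathcal D_p$ are a version of Hertling's levels of discontinuity \cite{H}. The counting argument below follows Ziegler's \cite[Lemma 16]{Z}.

\begin{lemma}\label{levels}
The number of nonempty sets $\mathcal D_p$ is $s(n)$, and the sets $\mathcal D_p\setminus\mathcal D_{p+1}$ form an optimal partition.
\end{lemma}

\begin{proof}
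Take a finite partition as in the definition of $s(n)$. Let $N(A)$ be the number of classes whose closure contains $A$. We show by induction that $N\ge p+1$ on $\mathcal D_p$. This is clear for $p=0$.

Let $A$ be forced by $\mathcal D_p$, and let $F\in\Fl(A)$ be stable in the class $\mathcal X$ of $A$. There are $\eta>0$ and $A_\nu\to A$ in $\mathcal D_p$ with $\dist(F,\Fl(A_\nu))>\eta$. The set $\{B:\dist(F,\Fl(B))\le\eta\}$ is closed and contains all points of $\mathcal X$ near $A$. So $A_\nu\notin\overline{\mathcal X}$ for large $\nu$. On the other hand, for large $\nu$, every class whose closure contains $A_\nu$ also has $A$ in its closure. Hence
\begin{equation}\label{count}
N(A)\ge N(A_\nu)+1\ge p+2 .
\end{equation}
The set $\{N\ge p+2\}$ is closed, so it contains $\mathcal D_{p+1}$.

It follows that $\mathcal D_{s(n)}$ is empty. Conversely, every matrix in $\mathcal D_p\setminus\mathcal D_{p+1}$ has a flag that is stable in $\mathcal D_p$. So these differences form a partition of the required kind.
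\end{proof}

\begin{lemma}\label{sum}
\textup{(i)} Let $A\in\mathcal D_p$ and $B\in\mathcal D_q$, in their respective dimensions, have disjoint spectra. Then $A\oplus B\in\mathcal D_{p+q}$.

\textup{(ii)} We have $s(n+n')\ge s(n)+s(n')$. In particular, $s(n)\ge n$.

\textup{(iii)} A nilpotent $n\times n$ matrix whose largest block has size $\ell$ lies in $\mathcal D_{n-\ell}$.
\end{lemma}

\begin{proof}
(i) We use induction on $p+q$, the case $p=q=0$ being trivial. By symmetry and closedness, we may assume that $p\ge1$ and that $A$ is forced by $\mathcal D_{p-1}$. For $A'$ near $A$, every invariant subspace of $A'\oplus B$ splits along the two summands. So an invariant flag of $A'\oplus B$ induces one of $A'$, and convergent flags induce convergent flags. By induction, $A'\oplus B\in\mathcal D_{p+q-1}$ when $A'\in\mathcal D_{p-1}$. A flag of $A\oplus B$ that is stable in $\mathcal D_{p+q-1}$ would thus induce a flag of $A$ that is stable in $\mathcal D_{p-1}$. There is no such flag.

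(ii) Put $p=s(n)-1$ and $q=s(n')-1$. By (i), all nonzero multiples of idempotents of size $n+n'$ and rank $n$ lie in $\mathcal D_{p+q}$. For any flag $F$, some such idempotent $P$ does not preserve $F_1$. The sequence $P/\nu$ shows that $F$ is not stable at $0$. Hence $0\in\mathcal D_{p+q+1}$, and Lemma~\ref{levels} applies.

(iii) By (ii), scalar $k\times k$ matrices lie in $\mathcal D_{k-1}$. By (i), diagonalizable matrices with $\ell$ distinct eigenvalues lie in $\mathcal D_{n-\ell}$. Our matrix is a limit of these: add $\mathrm{diag}(\varepsilon,2\varepsilon,\dots,k\varepsilon)$ to each Jordan block of size $k$.
\end{proof}

To get beyond $n$, we use a limitation on absorption: two long blocks cannot absorb a perturbation of rank three. Below, $1^k$ stands for $k$ blocks of size one.

\begin{lemma}\label{force}
\textup{(i)} Let $A_0$ be nilpotent of type $(j,1^k)$, with $j,k\ge1$. No eigenvector of $A_0$ is stable in the set of nilpotent matrices of type $(j+1,1^{k-1})$. In particular, $A_0$ is forced by this set.

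\textup{(ii)} Let $A_0$ be nilpotent of type $(\ell,j,1^k)$, with $j\ge1$, $\ell\ge j+4$ and $k\ge7$. Then $A_0$ is forced by the nilpotent matrices of type $(\ell,j+4,1^{k-4})$.
\end{lemma}

\begin{proof}
In both parts, let $e$ be the eigenvector in the Jordan chain of length $j$.

(i) Given an eigenvector $x$, choose a hyperplane $Z$ of $\ker A_0$ that contains neither $e$ nor $x$. It is complementary to the span of the chain. Fix a nonzero $f\in Z$, put $Ae=\varepsilon f$, and let $A=A_0$ on $Z$ and on the rest of the chain. Then $A$ has the required type, and all its eigenvectors lie in $Z$.

(ii) Write $V=H\oplus Z$, where $H$ carries the first two blocks and $A_0Z=0$. Suppose that a stable flag exists. The stable flags form a closed set, invariant under the invertible matrices that commute with $A_0$. Apply $I_H\oplus tI_Z$ and let $t\to\infty$. As in Lemma~\ref{normalize}, we get a stable flag fixed by all these matrices, so its members split along $H\oplus Z$. Choose a member $M=M_H\oplus M_Z$ with $\dim M_Z=3$.

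The operator induced on $H/M_H$ has at most two Jordan chains. Lift their generators to $H$ and apply powers of $A_0$ to lift the chains. The lifts span a complement $H'$ of $M_H$. Also choose a complement $Z'$ of $M_Z$ in $Z$. With respect to $V=M\oplus(H'\oplus Z')$,
\[
A_0=\begin{bmatrix}A_{11}&A_{12}\\0&A_{22}\end{bmatrix},\qquad
\rank A_{12}\le2,\qquad A_{11}M_Z=0,\qquad\im A_{22}\subset H'.
\]

Take a basis $v_1,v_2,v_3$ of $M_Z$ and independent vectors $f_1,\dots,f_4\in Z'$. Extend $f_1,\dots,f_4$ and $v_i-f_i$ $(i\le3)$ to a basis of $Z$, and use the Jordan basis in $H$. Define $E$ by
\[
e\mapsto f_1\mapsto f_2\mapsto f_3\mapsto f_4\mapsto0,
\]
and let it vanish on the other basis vectors. Then $A_0+\varepsilon E$ has the required type. Moreover, $Ev_i=f_{i+1}$ for $i\le3$.

By stability, $A_0+\varepsilon E$ has an invariant subspace that is the graph of a map $X:M\to H'\oplus Z'$, with $X\to0$ as $\varepsilon\to0$. Invariance means that
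\[
\varepsilon E_{21}+(A_{22}+\varepsilon E_{22})X-X(A_{11}+\varepsilon E_{11})-X(A_{12}+\varepsilon E_{12})X=0.
\]
Restrict to $M_Z$, and apply the projection $P$ onto $Z'$ along $H'$. The terms with $A_{11}$ and $A_{22}$ vanish, leaving
\[
PE_{21}|_{M_Z}+o(1)=\varepsilon^{-1}PXA_{12}X|_{M_Z}.
\]
For small $\varepsilon$ the left side has rank three, while the right side has rank at most two. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
By Lemma~\ref{sum}(ii) and Fekete's lemma, $s(n)/n$ converges to $\kappa=\sup_ns(n)/n$. By Proposition~\ref{upper}, $\kappa$ is finite.

Let $n=8k$. By Lemma~\ref{sum}(iii), the nilpotent matrices of type $(4k,4k-3,1^3)$ lie in $\mathcal D_{4k}$. Applying Lemma~\ref{force}(ii) $k-1$ times, we find that those of type $(4k,1^{4k})$ lie in $\mathcal D_{5k-1}$. Applying Lemma~\ref{force}(i) $4k-1$ times, we find that $0\in\mathcal D_{9k-2}$. Thus $s(8k)\ge9k-1$, and $\kappa\ge9/8$.

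The optimal partition of Lemma~\ref{levels} is invariant under similarity. It is semialgebraic by the Tarski--Seidenberg theorem \cite{BCR}, since each $\mathcal D_{p+1}$ is defined from $\mathcal D_p$ by a first-order formula. Fix a decomposition $U_0T_0U_0^*$ that is stable in the class $\mathcal X$ of $A_0$. The function
\[
\omega(\rho)=\sup_{A\in\mathcal X,\ \|A-A_0\|\le\rho}\ \min_{A=UTU^*}\big(\|U-U_0\|+\|T-T_0\|\big)
\]
is semialgebraic and tends to $0$ as $\rho\to0^+$. Its Puiseux expansion gives $\omega(\rho)\le K\rho^\alpha$ for small $\rho$, with $\alpha>0$. This is \eqref{holder}.
\end{proof}

\begin{remark}
Suppose that an algorithm is given the index of the class of $A$, a rational tolerance $\eta>0$, and rational approximations to $A$ of any requested accuracy. Then it can return a pair within $\eta$ of a Schur decomposition of $A$. It searches for an open rational ball containing $A$ and a rational pair that has this property for every matrix of the class in that ball. The property is decidable by quantifier elimination, and the search ends by Theorem~\ref{main}.

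Different tolerances may lead to different decompositions, so this is weaker than computability in the sense of \cite{Z}. We do not know whether $O(n)$ classes suffice for that stronger notion.
\end{remark}

\section{One Eigenvector and All Schur Decompositions}

\begin{proof}[Proof of Theorem~\ref{compare}]
\emph{One eigenvector.} The argument for \eqref{count} applies to eigenlines in place of flags. By Lemma~\ref{force}(i), applied along the types $(1^n),(2,1^{n-2}),\dots,(n)$, we get $s_{\rm vec}(n)\ge n$.

Conversely, classify matrices by their least geometric multiplicity $g\in\{1,\dots,n\}$. Let $z_0$ attain it for $A_0$. If $A\to A_0$ in the same class and $z\to z_0$ is an eigenvalue of $A$, then $\dim\ker(A-zI)$ is at least $g$, and eventually at most $g$. So this kernel tends to $\ker(A_0-z_0I)$.

\emph{All decompositions.} We show that $s_{\rm all}(n)$ is the number of elements in a longest chain of partitions of $n$ under $\succeq$. By Greene and Kleitman \cite{GrK}, this number is $1+(k^3-k)/3+rk$.

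Let $A_0$ be nilpotent of type $\lambda$, and let $\mu\succeq\lambda$, $\mu\ne\lambda$. By Proposition~\ref{semi}(ii), there are nilpotent $A_\nu\to A_0$ of type $\mu$. For some $c$, and along a subsequence, $\ker A_\nu^c$ tends to a proper subspace $K$ of $\ker A_0^c$. A vector in $\ker A_0^c\setminus K$ generates an $A_0$-invariant subspace $M\not\subset K$ with $\dim M\le c$. Every $A_\nu$-invariant subspace of this dimension lies in $\ker A_\nu^c$. So a flag through $M$ stays away from $\Fl(A_\nu)$. If all flags are stable in their classes, the argument for \eqref{count} gives $N(A_0)\ge N(A_\nu)+1$ for large $\nu$. Induction along a longest chain gives the lower bound.

For the upper bound, classify $A$ by the length of a longest chain with top element $m(A)$. By Proposition~\ref{semi}(i), matrices near $A_0$ and in its class have the same GK numbers as $A_0$. It remains to use Proposition~\ref{known}(ii). We include a short proof of it, with the conventions of Section~2.

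Let $A$ be a perturbation with $m(A)=m(A_0)$. Equality then holds in Proposition~\ref{semi}(i) at each eigenvalue of $A_0$, so we may assume that $A_0$ is nilpotent. The parts of the partition dual to $m(A)$ are the numbers $\dim\ker(A-zI)^i-\dim\ker(A-zI)^{i-1}$, for $z\in\sigma(A)$ and $i\ge1$. Hence the sum of its first $c$ parts is the maximum of $\dim\ker p(A)$ over monic $p$ of degree $c$. These maxima are attained by $p_c(z)=(z-z_1)\cdots(z-z_c)$, for a suitable list $z_1,z_2,\dots$ of eigenvalues of $A$. Since $p_c(A)\to A_0^c$ and the ranks agree, $\ker p_c(A)\to\ker A_0^c$.

Write a given eigenvector of $A_0$ as $x_0=A_0^{c-1}y_0$, with $c$ maximal. Choose $y\in\ker p_c(A)$ tending to $y_0$. Then $x=p_{c-1}(A)y$ is an eigenvector of $A$ tending to $x_0$. On passing to the quotient by $x$, the number $\dim\ker p_i(A)$ is unchanged for $i<c$, since $x\in\im p_i(A)$. For $i\ge c$ it drops by at most one. On passing to the quotient by $x_0$, the number $\dim\ker A_0^i$ is unchanged for $i<c$ and drops by exactly one for $i\ge c$. Since duality reverses $\succeq$, the quotient operators satisfy $m(\bar A_0)\succeq m(\bar A)$. By Proposition~\ref{semi}(i), their GK numbers are equal. Induction on $n$ gives $\Lambda(A)=\Fl(A_0)$.
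\end{proof}

In conclusion, the GK numbers govern the stability of all Schur decompositions at once, at the cost of order $n^{3/2}$ classes. One well chosen decomposition needs only $\kappa n+o(n)$ classes. The value of $\kappa$ remains open.

\end{document}
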